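# The Critical Hard Threshold for Orthogonal Reduced Rank Regression in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive reduced rank regression chooses its rank by discarding the singular values of a moment matrix that fall below a fixed threshold. Wu, Wong, Liu, Li and Kanade support this rule with a competitive guarantee: given a constant factor more samples, it matches the best thresholding rule on every coefficient matrix, up to a vanishing slack. We determine how far the threshold can be lowered when the noise is Gaussian, the features are asymptotically orthonormal, and the dimensions grow proportionally. For square matrices whose rank is at most an $\alpha$ fraction of the dimension, the critical threshold is
$$\frac{4}{\sqrt3}\sqrt{1+\sqrt\alpha},$$
in units where the noise has spectral norm 2. We also find its value for rectangular matrices. Above it, with high probability every retained direction reduces the error, and the guarantee holds even against the best rank in hindsight. Below it, an explicit matrix makes the rule worse than forecasting zero, so no sample factor suffices. In particular, the threshold $4/\sqrt3$, which is optimal at fixed rank, loses the guarantee at every positive rank fraction. For square matrices of unrestricted rank, every fixed threshold needs a sample factor of at least 3.

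## 1 Introduction

This paper concerns rank selection in the linear model $y=Nz+\epsilon$, where $N\in\mathbb R^{m\times k}$ and the features $z$ have been orthogonalized. This problem is the second stage of the adaptive reduced rank regression algorithm of Wu et al. [18]. That stage forms the moment matrix $\tilde N=\frac1n\mathbf Y^\top\mathbf Z$ from $n$ samples and keeps its singular values above $\lambda\sigma_\epsilon\sqrt{m/n}$, where $\sigma_\epsilon$ is the noise level.

**Guarantees for every matrix.** Wu et al. take $\lambda=4(1+\sqrt{k/m})$, which is 8 for square matrices. They state two guarantees that apply to each individual $N$.

(i) *Monotonicity* [18, Lemma 4.5]. Every retained direction reduces the error.

(ii) *Competitiveness* [18, Proposition 4.8]. With a constant factor more samples, the rule does as well as the best thresholding rule, up to a vanishing multiple of $\|N\|_F^2$.

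They also show that a sufficiently small constant $\lambda$ overfits [18, Lemma D.4]. The constant matters when signals are weak, because a high threshold discards useful directions.

**Current landscape.** Sharp hard thresholds are known when the rank of $N$ stays fixed as the dimensions grow. The best one for square matrices is $4/\sqrt3$ [12, 15], and [9] treats correlated noise. For arbitrary rank, the error bounds in [2, 5, 13, 19] hold up to constant factors, so they do not decide whether the estimate beats the zero forecast. The sharp results in [8, 14] concern soft thresholding. A triangle inequality gives (i) above twice the spectral norm of the noise. For square matrices, these facts place the smallest threshold satisfying (i) between $4/\sqrt3$ and 4. To our knowledge, its value was not known.

**Our research questions and contributions.** Throughout, the noise is Gaussian, the features are asymptotically orthonormal, $k/m\to\beta\in(0,1]$, and $\operatorname{rank}(N)\le\alpha k$. We allow $\alpha=1$ and impose no other condition on $N$.

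*Research Q1. How low can the threshold go?* We compute a critical value $\lambda^\star(\alpha,\beta)$. Two special cases are
$$\lambda^\star(\alpha,1)=\frac4{\sqrt3}\sqrt{1+\sqrt\alpha},\qquad \lambda^\star(1,\beta)=\sqrt{\frac23}\left(2\sqrt\beta+\sqrt{3+\beta}\right).\tag{1}$$
Every smaller threshold is worse than the zero forecast on some matrix, so both guarantees fail (Theorem 3.2). This includes the threshold of [12], for all $\alpha,\beta\in(0,1]$.

Table 1: The critical threshold for square matrices. The threshold in [18] is 8.

| Rank fraction $\alpha$ | $\to0$ | 0.01 | 0.1 | 0.25 | 1 |
|---|---|---|---|---|---|
| $\lambda^\star(\alpha,1)$ | 2.31 | 2.42 | 2.65 | 2.83 | 3.27 |

*Research Q2. Is this lower bound tight?* Yes. Both guarantees hold with high probability for every $\lambda>\lambda^\star$, and (ii) holds against a benchmark that knows $N$ when it picks the rank (Theorem 4.5). The main step finds the least amount of signal that a singular direction of a given size can carry (Proposition 4.1).

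*Research Q3. Can the extra samples be avoided?* A fixed threshold cannot avoid them when the rank is unrestricted. The sample factor is then at least $(\sqrt\beta+\sqrt{3+\beta})^2/3$, which is 3 for square matrices (Proposition 3.3).

**Related techniques.** A formula for the signal in a singular direction, in terms of the Hilbert transform of the observed spectrum, is known from rotationally invariant estimation [16, 17]. An averaged form is proved in [16] for bounded $\|N\|$. Individual bulk singular vectors of square matrices are analyzed in [6]. We need a bound for every retained direction of an arbitrary $N$, including directions at spectral edges. We obtain it by shifting one singular value in the joint density, a finite version of the Stein identity used in [3]. We then optimize over all spectra, refining a Cauchy–Schwarz argument familiar from Biane [1]. Our hard instances have many equal singular values, as in [18, Lemma D.4].

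## 2 Preliminary

**Our model.** The rows of $\mathbf Y\in\mathbb R^{n\times m}$ and $\mathbf Z\in\mathbb R^{n\times k}$ are $n$ observations of $y=Nz+\epsilon$. Our $m$ and $k$ are $d_2$ and $k_1$ in [18]. We condition on the features and write $S=\frac1n\mathbf Z^\top\mathbf Z$. The spectral norm is $\|\cdot\|$.

**Assumptions.** Fix $\alpha,\beta\in(0,1]$. We consider sequences of problems with $m\to\infty$.

- **A1.** The noise vectors are independent $\mathcal N(0,\sigma_\epsilon^2I_m)$, and $\sigma_\epsilon$ is known.
- **A2.** $k\le m$, $k/m\to\beta$, and $\operatorname{rank}(N)\le\alpha k$.
- **A3.** $\|S-I\|\le\delta$, where $\delta\to0$.

"With high probability" means with probability tending to one. Our upper bounds hold along every such sequence, and hence uniformly in $N$ and $S$.

Assumption A3 covers two settings. For standard Gaussian features with $k=o(n)$, as in [18], it holds with high probability with $\delta=O(\sqrt{k/n})$. The loss $\|\hat N-N\|_F^2$ is then the excess test error. If instead $\mathbf Z$ consists of normalized principal components of a fixed design, then $\delta=0$. The loss is then the in-sample prediction error, up to a term that does not depend on $\hat N$. When $\delta=0$, transposing also covers $k>m$.

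**Notation.** We measure $N$ and $\tilde N$ in units of $\sigma_\epsilon\sqrt{m/n}$. Then
$$\tilde N=NS+WS^{1/2},$$
where $W$ has independent $\mathcal N(0,1/m)$ entries. Let $s_1\ge\dots\ge s_k$ be the singular values of $N$. Let $\tilde N=\sum_i\sigma_iu_iv_i^\top$ be an SVD in decreasing order, and let $\tilde N_r$ be the sum of its first $r$ terms. The *signal in direction $i$* is $\xi_i=u_i^\top Nv_i$. The loss at rank $r$ is
$$L(r)=\|\tilde N_r-N\|_F^2=\|N\|_F^2-\sum_{i\le r}\sigma_i(2\xi_i-\sigma_i).\tag{2}$$
So direction $i$ helps exactly when $\xi_i>\sigma_i/2$. A constant threshold $\lambda\ge0$ selects the rank $r_\lambda=\#\{i:\sigma_i\ge\lambda\}$.

**Definition 2.1.** Let $L^\circ(r)$ be the loss at rank $r$ on a benchmark data set that has the same $N$, has $n/c$ samples, and satisfies A1–A3. The threshold $\lambda$ is *$c$-competitive* if, for every sequence of problems, with high probability
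$$L(r_\lambda)\le\min_{0\le r\le k}L^\circ(r)+o(1)\|N\|_F^2.$$

The two data sets may overlap. The definition in [18] compares expected losses against a thresholding rule. Our lower bounds use only the benchmarks $r=0$ and $r=k$, which are both thresholding rules.

**The critical threshold.** Put $b=1-\beta$. For a parameter $\zeta\ge1$, define
$$a_1=\beta(1-\alpha+\alpha\zeta),\qquad a_2=\beta(1-\alpha+\alpha\zeta^2),\qquad D=a_2+\sqrt{a_2^2+ba_2},$$
$$\theta(\zeta)=\sqrt{(D-a_1)\left(1-\frac1\zeta\right)},\qquad \Lambda(\zeta)=\sqrt{\frac{D(D+b)}{D-a_1}},\qquad p(\zeta)=\frac{D}{D+b}\left(1-\frac{a_1}{a_2}\right).$$
These quantities describe a matrix with about $\alpha k$ singular values equal to $\theta$. Its observed spectrum ends at $\Lambda$, and $p$ is the fraction of signal in the directions at that edge.

**Lemma 2.2.** *The functions $\Lambda$ and $p$ are continuous and strictly increasing, from $1+\sqrt\beta$ to $\infty$ and from $0$ to $1$ respectively. Define $\zeta^\star$ by $p(\zeta^\star)=1/2$, and set*
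$$\lambda^\star(\alpha,\beta)=\Lambda(\zeta^\star).$$
*Then (1) holds, and $\lambda^\star$ is strictly larger than the threshold of [12]. When $\alpha=1$, we have $\theta(\zeta^\star)^2=(\sqrt\beta+\sqrt{3+\beta})^2/3$.*

See App. B for the proof.

## 3 Low thresholds and their overfitting problem

**The example.** Let $N_\theta$ be the $m\times k$ diagonal matrix whose first $\lfloor\alpha k\rfloor$ diagonal entries equal $\theta$ and whose other entries are zero. Noise spreads its equal singular values over an interval. The directions at the top of this interval are those that the noise has inflated the most. We tune $\theta$ so that the threshold retains only these directions.

**Lemma 3.1.** *Fix $\zeta>1$ and $\varepsilon\in(0,1)$, and write $\theta,\Lambda,p$ for their values at $\zeta$. Let $N=N_\theta$ and $r=\#\{i:\sigma_i\ge\Lambda-\varepsilon\}$. Under A1–A3, $\sum_i(\sigma_i-\Lambda)_+=o_P(m)$. There is also a constant $\gamma_0>0$ such that with high probability*
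$$r\ge\gamma_0m\qquad\text{and}\qquad\frac1r\sum_{i\le r}\xi_i\le\Lambda\left(p+3\sqrt\varepsilon\right).$$

When $p<1/2$ and $\varepsilon$ is small, these directions increase the loss.

**Theorem 3.2.** *Assume A1–A3 and let $0\le\lambda<\lambda^\star(\alpha,\beta)$. There are constants $\theta\ge0$ and $\gamma>0$ such that, for $N=N_\theta$, with high probability*
$$L(r_\lambda)\ge(1+\gamma)\|N\|_F^2+\gamma m.$$
*Consequently monotonicity fails, and $\lambda$ is not $c$-competitive for any $c$.*

Since losses are nonnegative, the same bound holds in expectation for large $m$, with a smaller $\gamma$.

A higher threshold avoids this problem, but it ignores matrices that least squares estimates well.

**Proposition 3.3.** *Assume A1–A3 with $\alpha=1$. No threshold $\lambda$ is $c$-competitive with $c<(\sqrt\beta+\sqrt{3+\beta})^2/3$.*

See App. C for the proofs.

## 4 Thresholds above the critical value

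### 4.1 The signal in a retained direction

We show that the matrices of Sec. 3 are the worst case.

**Proposition 4.1.** *Assume A1–A3 and fix $\zeta>1$.*

*(i) If $\lambda>\Lambda(\zeta)$, then with high probability every $i$ with $\sigma_i\ge\lambda$ satisfies $\xi_i>p(\zeta)\sigma_i$.*

*(ii) If $\lambda<\Lambda(\zeta)$, there is a $\theta$ such that, for $N=N_\theta$, with high probability some $i$ with $\sigma_i\ge\lambda$ satisfies $\xi_i<p(\zeta)\sigma_i$.*

**Interpretation.** The size of an observed singular value certifies how much signal its direction carries. The certificate needs no gap, norm bound or limiting spectrum for $N$. It also applies to shrinkage: in case (i), adding $u_iv_i^\top$ with any weight in $(0,2p(\zeta)\sigma_i]$ reduces the loss.

**Analysis outline.** The proof has three steps, given in full in App. D. Let
$$H=\begin{pmatrix}0&\tilde N\\\tilde N^\top&0\end{pmatrix},\qquad g(\omega)=\frac1m\operatorname{tr}(\omega-H)^{-1}=\frac{m-k}{m\omega}+\frac{2\omega}m\sum_{j\le k}\frac1{\omega^2-\sigma_j^2}.\tag{3}$$

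*Step 1. From one direction to the whole spectrum.* If a direction contained too much noise, lowering its singular value would raise the joint density exponentially. This can happen only with small probability.

**Lemma 4.2.** *Fix $\tau\in(0,1/4)$. With high probability, every $i$ with $\sigma_i\ge1$ satisfies*
$$(1-\delta)\sigma_i-\xi_i\le\max_{\sigma_i-2\tau\le x\le\sigma_i}\operatorname{Re}g(x+\mathrm i\tau^3)+6\tau.$$

*Step 2. Optimizing over spectra.* Suppose that the squared singular values of $N$ have a limiting law $\nu$. Then $\frac1m\sum_j(\omega-\sigma_j(N+W)^2)^{-1}$ has a limit $q_\nu(\omega)$, described in Fact A.3. We bound all these limits at once.

**Lemma 4.3.** *Fix $\zeta\ge1$. Let $\nu$ be a compactly supported probability measure on $[0,\infty)$ with $\nu(\{0\})\ge1-\alpha$. Then $|q_\nu(\omega)|<a_1/D$ whenever $\operatorname{Re}\omega>\Lambda^2$ and $\operatorname{Im}\omega>0$.*

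*Step 3. Arbitrary matrices.* Truncation and compactness remove the assumptions on the spectrum.

**Lemma 4.4.** *Fix $\zeta\ge1$ and positive $x_0,\eta,\varepsilon$ with $x_0^2-\eta^2>\Lambda^2$. With high probability,*
$$|g(x+\mathrm i\eta)|\le(1-p)\,|x+\mathrm i\eta|+\varepsilon\qquad\text{for all }x\ge x_0.$$

### 4.2 Optimality of the critical threshold

**Theorem 4.5.** *Assume A1–A3, let $\lambda>\lambda^\star(\alpha,\beta)$, and put $K=4\max\{\lambda,8\}^2+18$. There is an absolute constant $\kappa>0$ such that the following hold with high probability.*

*(i) Monotonicity:* $\|N\|_F^2=L(0)>L(1)>\dots>L(r_\lambda)$.

*(ii) Oracle inequality:* $L(r_\lambda)\le\sum_j\min\{s_j^2,K\}+2\delta^2\|N\|_F^2$.

*(iii) Competitiveness: for any fixed $c\ge K/\kappa$,*
$$L(r_\lambda)\le\min_rL^\circ(r)+2\delta^2\|N\|_F^2.$$

By Theorem 3.2, all three statements fail below $\lambda^\star$, for every choice of $K$ and $c$. The slack is $O(k/n)\|N\|_F^2$ for Gaussian features, and it is zero for exactly orthonormal features.

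Part (i) follows from Proposition 4.1. It reduces part (ii) to the case of a large threshold, where a deterministic argument works. Part (iii) follows by comparing (ii) with a lower bound for the benchmark.

**Lemma 4.6.** *There is an absolute constant $\kappa>0$ such that, under A1–A3, with high probability $\min_rL(r)\ge\sum_j\min\{s_j^2,\kappa\}$.*

See App. E for the proofs.

## 5 Conclusion

For Gaussian noise, asymptotically orthonormal features and proportional dimensions, the threshold in the two guarantees of [18] can be lowered to any value above $\lambda^\star$ and to no value below it. We have not decided the boundary case $\lambda=\lambda^\star$. The best sample factor also remains open. For unrestricted square matrices it is at least 3, and our upper bound is a very large absolute constant.

## A Existing building blocks

**Fact A.1** ([7]). *For $d\ge d'$, all singular values of a $d\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.*

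In particular, $W$, $WS^{1/2}$ and $WS^{-1/2}$ have norm at most 3 with high probability. We may also assume $\delta\le1/10$.

**Fact A.2** (Jacobian of the SVD; see [11]). *Let $dU$ and $dV$ be Haar measures on $O(m)$ and $O(k)$. For $\sigma\in(0,\infty)^k$, let $\Sigma$ be the $m\times k$ diagonal matrix with diagonal $\sigma$, and put*
$$J(\sigma)=\prod_i\sigma_i^{m-k}\prod_{i<j}|\sigma_i^2-\sigma_j^2|.$$
*The map $(U,\sigma,V)\mapsto U\Sigma V^\top$ sends $J(\sigma)\,d\sigma\,dU\,dV$ to a constant multiple of Lebesgue measure. This holds for both ordered and unordered $\sigma$.*

Let $f$ be the density of $\tilde N$. We may therefore generate $\tilde N=U\Sigma V^\top$ from a triple with density $\varphi\propto f(U\Sigma V^\top)J(\sigma)$. Since $f(A)\propto\exp(-\frac m2\|(A-NS)S^{-1/2}\|_F^2)$, we have
$$\frac1m\log\frac{f(\tilde N+\Delta)}{f(\tilde N)}=-\langle\tilde NS^{-1}-N,\Delta\rangle-\frac12\|\Delta S^{-1/2}\|_F^2.\tag{4}$$
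Note that $\tilde NS^{-1}-N=WS^{-1/2}$.

**Fact A.3** ([10]). *Suppose that the empirical law of the $k$ squared singular values of a deterministic $m\times k$ matrix $A$ converges weakly to a probability measure $\nu$. Then that of $A+W$ converges weakly, in probability, to a probability measure $\mu_\nu$. For $\operatorname{Im}\omega>0$, the function $q=q_\nu(\omega)=\beta\int(\omega-x)^{-1}d\mu_\nu(x)$ satisfies*
$$\frac q{1-q}=\beta\int\frac{d\nu(x)}{w-x},\qquad\text{where }w=\omega(1-q)^2-b(1-q).\tag{5}$$
*For $\nu=\delta_0$, the limit is the Marchenko–Pastur law, whose support ends at $(1+\sqrt\beta)^2$.*

**Fact A.4** ([4, Theorem 1.3(D)]). *Let $\nu$ have finite support, and put*
$$h(w)=\beta\int\frac{d\nu(x)}{w-x},\qquad\Phi(w)=w(1+h(w))^2+b(1+h(w)).$$
*Let $(w_0,\infty)$ be the largest half-line that misses the support of $\nu$ and on which $\Phi'>0$. The largest point in the support of $\mu_\nu$ is $\lim_{w\downarrow w_0}\Phi(w)$.*

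## B Analysis of the critical threshold

This section proves Lemma 2.2. Put $t=a_1/D$. Since $D\ge2a_2\ge2a_1$, the definitions give
$$0<t\le\tfrac12,\qquad D^2=a_2(2D+b),\qquad\Lambda^2(1-t)=D+b.\tag{6}$$
They also give
$$\frac b{\Lambda^2}+2t=\frac{bD+a_1(2D+b)}{D(D+b)}=\frac{b+Da_1/a_2}{D+b}=1-p.\tag{7}$$

**Monotonicity.** At $\zeta=1$ we have $D=\beta+\sqrt\beta$, $\Lambda=1+\sqrt\beta$ and $p=0$. The quantities $a_1$, $D$ and $a_2/a_1$ increase strictly to infinity. For the last one, the derivative has the sign of $(1-\alpha)(2\zeta-1)+\alpha\zeta^2$. Hence $p$ increases strictly to 1.

As a function of $(a_1,D)$, the quantity $\Lambda^2$ has a positive derivative in $a_1$. Its derivative in $D$ has the sign of $D^2-a_1(2D+b)$, which is nonnegative by (6). So $\Lambda$ increases strictly, and it is unbounded because $\Lambda^2\ge D$.

**Square matrices.** If $\beta=1$, then $D=2a_2$. The equation $p=1/2$ reads $a_2=2a_1$, or $\alpha(\zeta-1)^2=1$. Thus $a_1=1+\sqrt\alpha$, $D=4a_1$ and $\Lambda^2=16a_1/3$.

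**Unrestricted rank.** If $\alpha=1$, the equation $p=1/2$ reads $b=D(1-2/\zeta)$. With (6), this gives $D=\beta\zeta(3\zeta-2)$, and then $3\zeta^2-8\zeta+5=1/\beta$. The root with $\zeta\geq 1$ is $\zeta^\star=(4+\sqrt{1+3/\beta})/3$. Substitution gives $\Lambda^2=\frac23\beta(3\zeta^\star-2)^2$ and $\theta^2=3\beta(\zeta^\star-1)^2$, which are the stated values.

**Comparison with fixed rank.** Let $x=(\lambda^\star)^2$. By (7) and (6), $t=(x-2b)/(4x)$ and $D=(3x-2b)/4$. Hence $x>2b$ and
$$\frac{(x-2b)(3x-2b)}{16x}=a_1>\beta.$$
The left side is increasing for $x>2b$. It equals $\beta$ at $x=\frac43(1+\beta)+\frac23\sqrt{\beta^2+14\beta+1}$, the square of the threshold in [12]. ∎

## C Missing proofs for the lower bounds

### C.1 Proof of Lemma 3.1

**Step 1. The edge of the spectrum.** Let $\nu=(1-\alpha)\delta_0+\alpha\delta_{\theta^2}$, and write $\Phi_\theta$ for the function in Fact A.4. On $(\theta^2,\infty)$, both $h(w)$ and $wh(w)$ are positive, decreasing and strictly convex. So
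$$\Phi_\theta(w)=w+2wh+(wh)h+b+bh$$
is strictly convex there, and it tends to infinity at both ends. By Fact A.4, the largest point in the support of $\mu_\nu$ is $X(\theta)=\min_{w>\theta^2}\Phi_\theta(w)$. This holds for every $\theta>0$.

For $\theta=\theta(\zeta)$, take $w=D-a_1$. Then $w/(w-\theta^2)=\zeta$, so $h(w)=a_1/w$ and $h'(w)=-a_2/w^2$. By (6),
$$\Phi_\theta'(w)=\frac{D^2-a_2(2D+b)}{w^2}=0.$$
Therefore $X(\theta)=\Phi_\theta(w)=\Lambda^2$.

**Step 2. Increasing the signal.** For $s>0$, evaluate $\Phi_{(1+s)\theta}$ at $(1+s)^2w$ to get
$$X((1+s)\theta)\le(1+s)^2w+(2a_1+b)+(1+s)^{-2}\,\frac{a_1(a_1+b)}w.$$
The three coefficients are nonnegative and sum to $\Lambda^2$. The first minus the last is $(D^2-a_1(2D+b))/w=p\Lambda^2$. Using $(1+s)^{-2}\le1-2s+3s^2$, we obtain
$$\sqrt{X((1+s)\theta)}\le\Lambda\sqrt{1+2ps+3s^2}\le\Lambda\left(1+ps+\tfrac32s^2\right).\tag{8}$$

**Step 3. The retained directions.** For fixed $s\ge0$, the matrix $\tilde N+sN$ differs from $(1+s)N+W$ by $o_P(1)$ in norm, so the two have the same limiting spectrum. Their norms are bounded with high probability. Hence
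$$\sum_i\left(\sigma_i(\tilde N+sN)-\sqrt{X((1+s)\theta)}\right)_+=o_P(m).$$
The case $s=0$ is the first claim. Since $\Lambda^2$ lies in the support of $\mu_\nu$, we also have $r\ge\gamma_0m$ with high probability for some $\gamma_0>0$.

By Ky Fan's variational principle and (8),
$$r(\Lambda-\varepsilon)+s\sum_{i\le r}\xi_i\le\sum_{i\le r}u_i^\top(\tilde N+sN)v_i\le r\Lambda\left(1+ps+\tfrac32s^2\right)+o_P(m).$$
Take $s=\sqrt\varepsilon$ and divide by $rs$. Since $\Lambda>1$, the average of the $\xi_i$ is at most $\Lambda(p+\frac52\sqrt\varepsilon)+o_P(1)$. ∎

### C.2 Proof of Theorem 3.2

If $\lambda<1+\sqrt\beta$, take $\theta=0$ and choose $\lambda'\in(\lambda,1+\sqrt\beta)$. By the Marchenko–Pastur law, a positive fraction of the $\sigma_i$ exceed $\lambda'$ with high probability. This gives the bound.

Otherwise $\lambda=\Lambda(\zeta_0)$ with $1\le\zeta_0<\zeta^\star$. For a small $\varepsilon>0$, choose $\zeta$ with $\Lambda(\zeta)=\lambda+\varepsilon$. Apply Lemma 3.1, in which now $r=r_\lambda$. By (2) and $|\xi_i|\le\theta$, with high probability
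$$\begin{aligned}L(r)-\|N\|_F^2&\ge r\lambda^2-2\lambda\sum_{i\le r}\xi_i-2\theta\sum_{i\le r}(\sigma_i-\lambda)\\&\ge r\left[\lambda^2-2\lambda\Lambda(p+3\sqrt\varepsilon)-2\theta\varepsilon\right]-o_P(m).\end{aligned}$$
As $\varepsilon\to0$, the bracket tends to $\lambda^2(1-2p(\zeta_0))>0$. Fix $\varepsilon$ so that it is positive. The bound follows from $r\ge\gamma_0m$ and $\|N\|_F^2\le\theta^2m$.

Finally, $L(0)=L^\circ(0)=\|N\|_F^2$ for every $c$. This rules out monotonicity and competitiveness. ∎

### C.3 Proof of Proposition 3.3

By Theorem 3.2 we may assume $\lambda\ge\lambda^\star$. By Lemma 2.2 and continuity, there is a $\zeta\in(1,\zeta^\star)$ with $\theta(\zeta)^2>c$. Take $N=N_{\theta(\zeta)}$.

Since $\Lambda(\zeta)<\lambda$, the first claim of Lemma 3.1 gives $r_\lambda=o_P(m)$. By the Eckart–Young theorem,
$$L(r_\lambda)\ge\theta^2(k-r_\lambda)=(\theta^2-o_P(1))k.$$
The benchmark's moment matrix is $NS^\circ+\sqrt c\,W^\circ(S^\circ)^{1/2}$, where $\|S^\circ-I\|\to0$ and $W^\circ$ is distributed as $W$. So $L^\circ(k)=(c+o_P(1))k$. The difference is at least a constant fraction of $\|N\|_F^2=\theta^2k$. ∎

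## D Analysis of the retained directions

### D.1 Proof of Lemma 4.2

Use the density $\varphi$ from Fact A.2 with unordered singular values. For $s>0$, define
$$R_i(s)=\mathbf 1\{\sigma_i>s\}\,\frac{\varphi(U,\sigma-se_i,V)}{\varphi(U,\sigma,V)}.$$
Translation invariance gives $\mathbb ER_i(s)=1$. Write $\operatorname{avg}$ for the average over $s\in[\tau,2\tau]$. By Markov's inequality and a union bound, with probability at least $1-1/m$ we have $\operatorname{avg}R_i\le m^2$ for all $i$. On this event, fix $i$ with $\sigma_i\ge1$. Jensen's inequality gives
$$\operatorname{avg}\log R_i\le2\log m.\tag{9}$$

**The Gaussian factor.** Put $\rho_i=(1-\delta)\sigma_i-\xi_i$. With $\Delta=-su_iv_i^\top$, the right side of (4) is
$$(v_i^\top S^{-1}v_i)\left(s\sigma_i-\frac{s^2}2\right)-s\xi_i\ge s\rho_i-\frac{s^2}2.$$
Its average is at least $\frac32\tau\rho_i-2\tau^2$.

**The Jacobian factor.** As a function of $\sigma_i$, the Jacobian is proportional to $\prod_\ell|\sigma_i-\ell|$. Here $\ell$ runs over the eigenvalues of $H$ other than $\pm\sigma_i$, with multiplicity. There are at most $2m$ of them.

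Let $\eta=\tau^3$ and $\psi(x)=\log|x+\mathrm i\eta|$. The function $\psi(x)-\log|x|$ is nonnegative and has integral $\pi\eta$ over $\mathbb R$. Therefore
$$\operatorname{avg}\frac1m\log\frac{J(\sigma-se_i)}{J(\sigma)}\ge-\operatorname{avg}\frac1m\sum_\ell\big[\psi(\sigma_i-\ell)-\psi(\sigma_i-s-\ell)\big]-2\pi\tau^2.$$
We have $\psi'(x)=\operatorname{Re}(x+\mathrm i\eta)^{-1}$ and $|\psi'|\le1/(2\eta)$. Restoring the two omitted eigenvalues gives
$$\frac1m\sum_\ell\psi'(x-\ell)\le\operatorname{Re}g(x+\mathrm i\eta)+\frac1{m\eta}.$$

**Combining the factors.** Let $\Gamma_i$ be the maximum in the statement of the lemma. The two estimates and (9) give
$$\frac{3\tau}2\left(\rho_i-\Gamma_i-\frac1{m\eta}\right)\le(2+2\pi)\tau^2+\frac{2\log m}m.$$
Since $\frac23(2+2\pi)<6$, we get $\rho_i\le\Gamma_i+6\tau$ for large $m$. ∎

### D.2 Proof of Lemma 4.3

The region in the lemma is connected, $q_\nu$ is continuous on it, and $q_\nu\to0$ as $\operatorname{Im}\omega\to\infty$. So it suffices to rule out $|q_\nu(\omega)|=t$, where $t=a_1/D$.

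Suppose that equality holds. Write $q=q_1-\mathrm iq_2$, and note that $q_2>0$. With $w$ as in (5), define
$$F(x)=\frac{D\,|1-q|}{|w-x|}.$$
Equation (5) gives
$$a_1=D|q|\le\beta\int F\,d\nu.\tag{10}$$

We bound $F$ in two ways. First, by (6),
$$|\omega(1-q)-b|\ge\Lambda^2(1-t)-b=D,$$
so $F(0)\le1$.

Second, the imaginary part of (5) gives
$$q_2=\operatorname{Im}w\cdot\frac\beta{D^2}\int F^2\,d\nu.$$
Since $t\le1/2$, we have $(1-q_1)^2\ge q_2^2$. Hence
$$\begin{aligned}\operatorname{Im}w&=2q_2(1-q_1)\operatorname{Re}\omega+\big((1-q_1)^2-q_2^2\big)\operatorname{Im}\omega-bq_2\\&>q_2\big(2\Lambda^2(1-t)-b\big)=q_2(2D+b).\end{aligned}$$
By (6), it follows that $\beta\int F^2\,d\nu<a_2$.

Now $2\zeta F-F^2\le\zeta^2$ everywhere. At $x=0$ it is at most $2\zeta-1$, because $F(0)\le1\le\zeta$. Since $\nu$ puts mass at least $1-\alpha$ at zero,
$$\beta\int(2\zeta F-F^2)\,d\nu\le\beta\big[(1-\alpha)(2\zeta-1)+\alpha\zeta^2\big]=2\zeta a_1-a_2.$$
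Adding the bound on $\beta\int F^2\,d\nu$ gives $\beta\int F\,d\nu<a_1$. This contradicts (10). ∎

### D.3 Proof of Lemma 4.4

On the line $\operatorname{Im}\omega=\eta$, we have $|g|\le2/\eta$ and $|g'|\le2/\eta^2$. The first bound proves the claim for large $x$, since $p<1$. The second reduces the remaining range to a finite grid. It therefore suffices to treat one fixed $\omega=x+\mathrm i\eta$ with arbitrary $\varepsilon>0$. We work on the event $\|W\|\le3$.

**Truncation.** Replacing $WS^{1/2}$ by $W$ changes $g(\omega)$ by $O(\delta/\eta^2)$. Let $A$ and $\mathcal W$ be the symmetric dilations of $NS$ and $W$, formed as in (3). Let $A_T$ be $A$ with its eigenvalues clipped to $[-T,T]$. It is the dilation of a matrix with norm at most $T$ and rank at most $\alpha k$. Put
$$G=(\omega-A-\mathcal W)^{-1},\qquad G_T=(\omega-A_T-\mathcal W)^{-1}.$$
Since $AG=(\omega-\mathcal W)G-I$, we have $\|AG\|\le C:=1+(|\omega|+3)/\eta$. Likewise $\|G_TA_T\|\le C$. Diagonalizing $A$ shows that $A-A_T=A_TBA$ for a matrix $B$ with $\|B\|\le1/T$. Thus
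$$\|G-G_T\|=\|G_T(A-A_T)G\|\le C^2/T.$$
Taking $T$ to be a large constant, it suffices to prove the bound for $\frac1m\operatorname{tr}G_T$.

**Passing to a limit.** Every subsequence has a further subsequence along which the squared singular values of the clipped matrix have a limiting law $\nu$. This law is supported in $[0,T^2]$ and satisfies $\nu(\{0\})\ge1-\alpha$. By (3) and Fact A.3,
$$\frac1m\operatorname{tr}G_T\to\frac b\omega+2\omega\,q_\nu(\omega^2)$$
in probability. We have $\operatorname{Re}(\omega^2)>\Lambda^2$ and $\operatorname{Im}(\omega^2)>0$. By Lemma 4.3 and (7), the limit has modulus at most
$$\left(\frac b{\Lambda^2}+2t\right)|\omega|=(1-p)|\omega|.$$
This bound does not depend on the subsequence, so the lemma follows. ∎

### D.4 Proof of Proposition 4.1

(i) Choose $\zeta'>\zeta$ with $\Lambda(\zeta')<\lambda$. Choose $\tau>0$ so small that
$$(\lambda-2\tau)^2-\tau^6>\Lambda(\zeta')^2\qquad\text{and}\qquad9\tau<p(\zeta')-p(\zeta).$$
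Apply Lemma 4.2, and apply Lemma 4.4 at $\zeta'$ with $x_0=\lambda-2\tau$, $\eta=\tau^3$ and $\varepsilon=\tau$. With high probability, every $i$ with $\sigma_i\ge\lambda$ satisfies
$$(1-\delta)\sigma_i-\xi_i\le(1-p(\zeta'))\sigma_i+8\tau.$$
Since $\sigma_i\ge1$, we get $\xi_i/\sigma_i\ge p(\zeta')-\delta-8\tau>p(\zeta)$ for large $m$.

(ii) Choose $\zeta'\in(1,\zeta)$ with $\Lambda(\zeta')>\lambda$. Choose $\varepsilon>0$ so small that $\Lambda(\zeta')-\varepsilon\ge\lambda$ and
$$\Lambda(\zeta')\big(p(\zeta')+3\sqrt\varepsilon\big)<p(\zeta)\big(\Lambda(\zeta')-\varepsilon\big).$$
By Lemma 3.1 at $\zeta'$, with high probability some $i$ with $\sigma_i\ge\Lambda(\zeta')-\varepsilon$ has $\xi_i<p(\zeta)\sigma_i$. ∎

## E Optimality of the critical threshold

### E.1 Proof of Lemma 4.6

Let $\ell=\min\{k,\lfloor m/8\rfloor\}$ and $\gamma=e^{-18}/4$.

**Step 1. The leading singular values are not small.** Take the first $\ell$ columns of $\tilde NS^{-1/2}=NS^{1/2}+W$. Project them onto a fixed $(m-\ell)$-dimensional subspace orthogonal to the first $\ell$ columns of $NS^{1/2}$. The result is an $(m-\ell)\times\ell$ matrix with independent $\mathcal N(0,1/m)$ entries. By Fact A.1, with high probability
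$$\sigma_\ell\ge\sqrt{1-\delta}\left(\sqrt{7/8}-\sqrt{1/8}-o(1)\right)\ge\tfrac12.$$

**Step 2. Each leading direction has an error.** Use Fact A.2 with ordered singular values. Fix $i\le\ell$ and consider the event
$$\mathcal B=\left\{\|\tilde NS^{-1}-N\|\le3,\quad\sigma_i\ge\tfrac12,\quad\|(\tilde N-N)v_i\|\le\gamma\right\}.$$
We bound its probability by constructing many disjoint copies of it.

Let $\mathbf w$ be a unit vector in the span of $e_{i+1},\dots,e_m$. Let $Q_{\mathbf w}$ be the rotation in the plane of $e_i$ and $\mathbf w$ with
$$Q_{\mathbf w}^\top e_i=e_i\cos\phi+\mathbf w\sin\phi,\qquad\phi=\arcsin\frac1{2\sigma_i}.$$
On $\{\sigma_i\ge1/2\}$, the map $T_{\mathbf w}(U,\sigma,V)=(UQ_{\mathbf w},\sigma,V)$ is a bijection that preserves $J(\sigma)\,d\sigma\,dU\,dV$. It changes $\tilde N$ by $\Delta=U(Q_{\mathbf w}-I)\Sigma V^\top$.

The matrix $Q_{\mathbf w}-I$ has rank two, involves only coordinates $i,\dots,m$, and has norm $2\sin(\phi/2)\le1/\sigma_i$. So $\Delta$ has rank at most two and norm at most 1. On $\mathcal B$, the right side of (4) is therefore at least $-8$. It follows that
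$$\Pr[T_{\mathbf w}\mathcal B]\ge e^{-8m}\Pr[\mathcal B].$$

On $\mathcal B$, the vector $U^\top Nv_i$ is within $\gamma$ of $\sigma_ie_i$. Hence on $T_{\mathbf w}\mathcal B$, its last $m-i$ coordinates form a vector within $\gamma$ of $\mathbf w/2$. Vectors $\mathbf w$ that are more than $4\gamma$ apart thus give disjoint events.

The unit sphere of $\mathbb R^{m-i}$ contains at least $(4\gamma)^{-(m-i-1)}$ such vectors. To see this, take a maximal separated subset of the unit ball of $\mathbb R^{m-i-1}$, compare volumes, and lift it to a hemisphere. For large $m$ this number is at least $e^{9m}$. We conclude that $\Pr[\mathcal B]\le e^{-m}$.

**Step 3. Summing the errors.** By Steps 1 and 2, Fact A.1 and a union bound, with high probability $\|(\tilde N-N)v_i\|>\gamma$ for all $i\le\ell$. Let $\Pi$ project onto the span of $v_1,\dots,v_r$. For every $r$,
$$L(r)=\|(\tilde N-N)\Pi\|_F^2+\|N(I-\Pi)\|_F^2\ge\gamma^2\min\{r,\ell\}+\sum_{j>r}s_j^2.$$
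For large $m$ we have $\min\{r,\ell\}\ge r/9$. The lemma follows with $\kappa=\gamma^2/9$. ∎

### E.2 Proof of Theorem 4.5

(i) Apply Proposition 4.1(i) at $\zeta^\star$ and use (2).

(ii) Let $T=\max\{\lambda,8\}$ and $r=r_T\le r_\lambda$. By (i), $L(r_\lambda)\le L(r)$. Let $P$ project onto the span of $u_1,\dots,u_r$. On the event $\|WS^{1/2}\|\le3$,
$$\begin{aligned}L(r)&=\|P(\tilde N-N)\|_F^2+\|(I-P)N\|_F^2\\&\le2\delta^2\|N\|_F^2+\|N\|_F^2-\sum_{j\le r}\big(\sigma_j(PN)^2-18\big).\end{aligned}\tag{11}$$

We bound $\sigma_j(PN)$ in two ways. For $j\le r$, Weyl's inequality gives
$$\sigma_j(PN)\ge\frac{T-3}{1+\delta}\ge\sqrt{18}.$$
We also have $\|(I-P)N\|\le(T+3)/(1-\delta)\le2T$. Since $N^\top N=N^\top PN+N^\top(I-P)N$, Weyl's inequality gives
$$\sigma_j(PN)^2\ge s_j^2-4T^2\qquad\text{for every }j.$$

For $j\le r$, the two bounds imply $\sigma_j(PN)^2-18\ge(s_j^2-K)_+$. For $j>r$, we have $\sigma_j(PN)=0$, so the second bound gives $s_j^2\le K$. The sum in (11) is therefore at least $\sum_j(s_j^2-K)_+$, which proves (ii).

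(iii) The benchmark's noise scale is $\sqrt c$ in our units. Applying Lemma 4.6 to $N/\sqrt c$ gives, with high probability,
$$\min_rL^\circ(r)\ge\sum_j\min\{s_j^2,c\kappa\}.$$
For $c\ge K/\kappa$, this bound and (ii) prove (iii). ∎
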